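# A short proof of sparsistency for sparse factor models of high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the sparsistency theorem of Poignard and Terada for factor models of growing dimension with a SCAD or MCP penalty on the loadings. The rate of convergence, the recovery of the zero loadings and the consistency of the estimated factors are all derived from one comparison of the criterion with its value at the true parameter. The Gaussian and least squares losses are treated together, without Taylor expansions or exponential inequalities, and under weaker moment and tuning conditions. The printed theorem omits a condition on the smallest non-zero loading. We show that it is false without one, and we supply a condition weaker than the customary one.

## 1 Introduction

A factor model describes the covariance matrix of $p$ variables through $m$ factors, as $\Sigma=\Lambda\Lambda^\top+\Psi$ with $\Psi$ diagonal. Anderson and Rubin (1956) gave conditions under which $\Sigma$ determines this decomposition, and Bai and Li (2012) analyzed its likelihood estimator for diverging $p$. The factors are easier to interpret when $\Lambda$ has many zeros, which led to the penalized estimators of Hirose and Yamamoto (2015) and Uematsu and Yamagata (2023), among others.

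Poignard and Terada (2023), hereafter PT, studied Gaussian and least squares criteria with a folded concave penalty on $\Lambda$. Their main result, Theorem 3.2, gives a rate in the maximum norm, the recovery of the zeros, and the consistency of the generalized least squares (GLS) estimator of the factors. Their proof, the only one we know, follows Fan and Peng (2004) and Lam and Fan (2009). It expands each loss and the penalty to second order, using a Kronecker-product Hessian and a Neumann series in the Gaussian case. It also imports exponential deviation bounds from Fan et al. (2011), and passes from $\Sigma$ to $(\Lambda,\Psi)$ through a fixed-dimensional theorem of Kano (1983).

An older line of work avoids expansions: a minimizer fits the sample covariance at least as well as the truth, so it must be close to the truth. Kano (1983) and Shapiro (1984) proved consistency in fixed dimension along these lines. Sterzinger et al. (2025, Theorem 5.1) give a penalized version, which is the closest precedent for our approach. We also borrow the comparison of the score with the slope of the penalty from Fan and Li (2001), and the use of the flat part of the penalty from oracle arguments such as that of Kim et al. (2008). Cui et al. (2026) use folded concave criteria to select a rotation of the loadings.

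In this paper, we show that the older argument is enough for the theorem of PT. It has three ingredients.

1. Both losses are sums $\sum_i f(x_i)$ over the eigenvalues of a residual matrix, with $f(x)$ comparable to $x^2$ near zero. One comparison with the truth therefore bounds both the residual and the penalty paid on the true zeros.
2. Each parameter is an explicit function of a bounded number of entries of $\Sigma$. This gives the rate, with constants free of $p$.
3. At a spurious non-zero loading, the penalty would have to be both small and nearly flat. The SCAD and the MCP have no such point.

The only result we import is Davydov's covariance inequality.

Section 2 sets out the model. Section 3 states the results and compares them with the statement of PT. Section 4 shows that our two corrections to that statement cannot be dropped, and Section 5 concludes. The whole proof is in Appendices A and B.

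***Notations.*** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. For lists of indices $I,J$, the matrix $A_I$ consists of the rows $I$ of $A$, $A_{\cdot J}$ of the columns $J$, and $A_{IJ}$ is the corresponding block. The order $\preceq$ is the positive semi-definite order. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2 The framework

We observe
$$X_t=\Lambda^*F_t+\epsilon_t\in\mathbb R^{p},\qquad t=1,\dots,n,$$
where $\Lambda^*\in\mathbb R^{p\times m}$ has rows $\lambda_j^{*\top}$. The number $m$ is fixed, while $p=p_n$ and the true parameters may depend on $n$. Let $\mathcal S=\{(j,k):\lambda^*_{jk}\ne0\}$, $s_n=|\mathcal S|$ and $d_n=\min_{\mathcal S}|\lambda^*_{jk}|$.

**Assumption 1.** The process $(F_t,\epsilon_t)$ is stationary and centered, with $\mathbb E[F_tF_t^\top]=I_m$, $\mathbb E[\epsilon_tF_t^\top]=0$ and $\mathbb E[\epsilon_t\epsilon_t^\top]=\Psi^*=\mathrm{diag}(\sigma_1^{*2},\dots,\sigma_p^{*2})$. Its coordinates have eighth moments at most $C$, and its strong mixing coefficients satisfy $\sum_{h\ge1}\alpha(h)^{1/2}\le C$.

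The exponential tail and mixing bounds of PT imply these moment and mixing conditions.

For $\theta=(\Lambda,\Psi)$ with $\Psi=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$ positive definite, put $\Sigma=\Lambda\Lambda^\top+\Psi$. Let $S=n^{-1}\sum_tX_tX_t^\top$. Up to a factor $n$ and an additive constant, the criterion of PT is
$$Q_n(\theta)=L_n(\theta)+\sum_{j,k}\rho_n(|\lambda_{jk}|),$$
where
$$L_n(\theta)=\mathrm{tr}(S\Sigma^{-1})+\log\det\Sigma\quad\text{(Gaussian)},\qquad L_n(\theta)=\|S-\Sigma\|_F^2\quad\text{(least squares)}.$$
The gradients of the two losses in $\Lambda$ are, respectively,
$$2\Sigma^{-1}(\Sigma-S)\Sigma^{-1}\Lambda\qquad\text{and}\qquad4(\Sigma-S)\Lambda. \tag{2.1}$$

The penalty is $\rho_n(x)=\gamma_n^2\,q(x/\gamma_n)$, with $\gamma_n>0$ and $q(0)=0$. For the SCAD of Fan and Li (2001), $q'(x)=\min\{1,(a-x)_+/(a-1)\}$ with $a>2$. For the MCP of Zhang (2010), $q'(x)=(1-x/a)_+$ with $a>0$. In both cases $q$ is non-decreasing, at most $a$, and constant on $[a,\infty)$. Since $q+q'$ is continuous, positive and eventually constant,
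$$c_q:=\inf_{x\ge0}\{q(x)+q'(x)\}>0. \tag{2.2}$$

As in the proofs of PT, an estimator is a local minimizer of $Q_n$, required to exist with probability tending to one.

## 3 Asymptotic properties

The next three assumptions correspond to Assumptions 4, 8 and 9 of PT. The constants $\kappa\ge1$ and $c_L>0$ do not depend on $n$.

**Assumption 2.** For all $j$, $\|\lambda_j^*\|\le\kappa$ and $\kappa^{-2}\le\sigma_j^{*2}\le\kappa^2$.

**Assumption 3** (Anderson–Rubin condition). For each $j$ there are disjoint sets $I,J$ of $m$ rows, neither containing $j$, with $|\det\Lambda^*_I|\ge c_L$ and $|\det\Lambda^*_J|\ge c_L$.

**Assumption 4.** For some ordered list $T=T_n$ of $m$ rows, $\Lambda^*_T$ is lower triangular with diagonal entries at least $c_L$. The parameter space $\Theta_n$ consists of all $\theta$ for which $\Lambda_T$ is lower triangular with positive diagonal.

Assumption 4 makes two points of interpretation explicit. First, PT let $T$ vary over the parameter space. For $m\ge2$ this contradicts the uniqueness required by their Assumption 3, since reordering $T$ and rotating $\Lambda^*$ gives another admissible matrix with the same covariance. We therefore fix $T$. Our estimator is also a local minimizer on their larger space when $m=1$, and for every $m$ in part (ii) below.

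Second, we read the positivity of the diagonal uniformly in $n$. This is automatic if the rows do not change with $n$, or (up to sign) if $m=1$. The passage from $\Sigma$ to $\theta$ in PT needs it too: if $m=2$ and the first row of $\Lambda_T^*$ is $(\tau_n,0)$, rotating all other rows by a small angle $\phi$ changes the entries of $\Sigma$ by only $O(\tau_n\phi)$.

Given a radius $r_n>0$, define
$$\pi_n=\sum_{(j,k)\in\mathcal S}\Big\{\rho_n(|\lambda^*_{jk}|)-\rho_n\big((|\lambda^*_{jk}|-r_n)_+\big)\Big\},\qquad \beta_n=\frac{p_n}{\sqrt n}+\sqrt{\pi_n}.$$
Thus $\pi_n$ is the largest saving in penalty obtainable by moving each loading by at most $r_n$. Let $\omega_n=1$ for the Gaussian loss and $\omega_n=\sqrt{s_n}$ for least squares.

**Theorem 3.1.** *Suppose that Assumptions 1–4 hold, $r_n\to0$ and $\beta_n=o(r_n)$. There is a sequence $\hat\theta_n=(\hat\Lambda,\hat\Psi)$ which, with probability tending to one, is a local minimizer of $Q_n$ on $\Theta_n$, and which has the following properties.*

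*(i) $\|\hat\theta_n-\theta^*\|_\infty=O_p(\beta_n)$.*

*(ii) If $\omega_n\beta_n=o(\gamma_n)$, then with probability tending to one $\hat\lambda_{jk}=0$ for all $(j,k)\notin\mathcal S$, and $\hat\theta_n$ is a local minimizer of $Q_n$ even without the triangular restriction.*

*(iii) If $p_n\to\infty$ and $c\,p_n^\nu I_m\preceq\Lambda^{*\top}\Lambda^*\preceq C p_n^\nu I_m$ for some $\nu\in(1/2,1]$, then for each $t$ the GLS estimator $\hat F_t=(\hat\Lambda^\top\hat\Psi^{-1}\hat\Lambda)^{-1}\hat\Lambda^\top\hat\Psi^{-1}X_t$ satisfies*
$$\|\hat F_t-F_t\|=O_p\big(\beta_n+p_n^{1/2-\nu}\big)=o_p(1).$$

One always has $\pi_n\le as_n\gamma_n^2$, and $\pi_n=0$ as soon as $d_n\ge a\gamma_n+r_n$. In the latter case the rate is $p_n/\sqrt n$, and the Gaussian estimator recovers the zeros whenever $\gamma_n\sqrt n/p_n\to\infty$. These two observations yield the theorem of PT, which is phrased in terms of
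$$A_n=\max_{\mathcal S}\rho_n'(|\lambda^*_{jk}|),\qquad B_n=\max_{\mathcal S}|\rho_n''(|\lambda^*_{jk}|)|,\qquad u_n=p_n\sqrt{\frac{s_n\log p_n}{n}}+\sqrt{p_n}\,A_n.$$

**Corollary 3.2** (Theorem 3.2 of PT, corrected). *Suppose that Assumptions 1–4 hold, $B_n\to0$ and $u_n\to0$. Let $\mathcal N$ be the set of $n$ for which $A_n=0$ and $\gamma_n>p_n\sqrt{\log(p_n)/n}$. If $\mathcal N$ is infinite, suppose that*
$$\sqrt n\,(d_n-a\gamma_n)/p_n\to\infty\quad\text{along }\mathcal N. \tag{3.1}$$
*Then there is a sequence of estimators with the following properties.*

*(i) $\|\hat\theta_n-\theta^*\|_\infty=O_p(u_n)$.*

*(ii) If $\gamma_n\sqrt{n/(p_n^3s_n\log p_n)}\to\infty$ and $A_n=0$ for large $n$, then with probability tending to one $\hat\lambda_{jk}=0$ for all $(j,k)\notin\mathcal S$.*

*(iii) Under the conditions in Theorem 3.1(iii), $\|\hat F_t-F_t\|=o_p(1)$ for each $t$.*

The conditions $u_n\to0$ and, in (iii), $p_n\to\infty$ are not displayed in the statement of PT, but their proof uses both. Our two corrections are condition (3.1) and the condition $A_n=0$ in (ii). The second is automatic for the MCP. Since $A_n=0$ means exactly that $d_n\ge a\gamma_n$, the first only excludes a loading within $O(p_n/\sqrt n)$ of the knot $a\gamma_n$. Both follow from the customary condition $d_n/\gamma_n\to\infty$ of Fan and Peng (2004) and Lam and Fan (2009), which is missing from PT. The statement is false without either of them, by Examples 1 and 2 below.

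PT reach their theorem through an intermediate bound, $\|\hat\Sigma-\Sigma^*\|_F=O_p(u_n)$, which is their Theorem 3.1. We do not use it. Under the assumptions of the corollary, our proof gives that bound for least squares, and its relative version (B.3) for the Gaussian loss. Example 3 shows that the printed Gaussian version is false.

## 4 Counterexamples

The proofs do not depend on this section. In each example the data are i.i.d. Gaussian, $\Psi^*=I_p$ and $\gamma=\gamma_n=n^{-1/4}$. Examples 1 and 3 satisfy the printed hypotheses of the claim they refute. Example 2 satisfies them with the parameter space read as in Assumption 4.

We use only first-order conditions, so the examples apply to local and global minimizers alike. For least squares, the first-order condition in $\sigma_j^2$ is $\hat\Sigma_{jj}=S_{jj}$, which removes the diagonal terms from (2.1). Placing parameters at the scale of the threshold is in the spirit of Leeb and Pötscher (2008).

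**Example 1 (the rate fails without (3.1)).** Take least squares, either penalty, $m=1$ and $\Lambda^*=(b,b,b,a\gamma+1/n)^\top$, where $b>0$ and $12b^2<1/a$. For large $n$, $A_n=B_n=0$ and $u_n\asymp n^{-1/2}$. Suppose that estimators with this rate exist, and put
$$x=\hat\lambda_4,\qquad h=4\sum_{i\le3}\hat\lambda_i^2,\qquad z=\frac4h\sum_{i\le3}S_{4i}\hat\lambda_i.$$
With probability tending to one, $x>0$ and $0<h<1/a$. Since $\rho_n'(x)\ge(a\gamma-x)_+/a$, the first-order condition in $\lambda_4$ gives
$$0=h(x-z)+\rho_n'(x)\ge h(x-z)+h(a\gamma-x)=h(a\gamma-z).$$
Hence $\mathbb P(z\ge a\gamma)\to1$. On the other hand, because $\Sigma^*_{4i}=b\lambda_4^*$ and $\lambda_4^*\to0$,
$$\sqrt n\,(z-a\gamma)=\frac{\sqrt n}{3b}\sum_{i\le3}(S-\Sigma^*)_{4i}+o_p(1).$$
This has a non-degenerate centered normal limit, so $\mathbb P(z\ge a\gamma)\to1/2$, a contradiction.

**Example 2 (recovery fails when $A_n>0$).** Take least squares, the SCAD, $m=2$, $T=(1,2)$ and the six rows
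$$(1,0),\ (1,1),\ (1,2),\ (1,3),\ (1,4),\ (\gamma/2,0).$$
For large $n$, $A_n=\gamma$, $B_n=0$ and $u_n\asymp\gamma$. All tuning conditions of PT hold, including $p_n^2\sqrt{\log p_n}\,A_n=o(\gamma\sqrt n)$.

Consider estimators with error $O_p(\gamma)$, and put $y=\hat\lambda_{61}-\gamma/2$. On the event $\hat\lambda_{62}=0$, the sixth row of the gradient (2.1) is $(20y,40y)+o_p(\gamma)$. Optimality in $\lambda_{62}$ requires $|40y|\le\gamma+o_p(\gamma)$. Then $\hat\lambda_{61}\in(0,\gamma)$, and optimality in $\lambda_{61}$ requires $20y=-\gamma+o_p(\gamma)$. These requirements are incompatible, so $\mathbb P(\hat\lambda_{62}=0)\to0$. This is a failure of the irrepresentable condition of Zhao and Yu (2006).

**Example 3 (the intermediate Gaussian bound fails).** Take the Gaussian loss, the SCAD, $m=1$ and $p=2k$ with $k=\lceil\log n\rceil$. The first $k$ loadings equal $1$ and the others equal $\gamma/2$, so $u_n\asymp\sqrt p\,\gamma$. Suppose that $\|\hat\Sigma-\Sigma^*\|_F=O_p(\sqrt p\,\gamma)$.

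By Lemma A.2, $\|\hat\theta_n-\theta^*\|_\infty=o_p(1)$ up to sign. The mean $\bar\lambda$ of the first $k$ estimated loadings thus tends to one, and
$$\sum_{j>k}(\bar\lambda\hat\lambda_j-\gamma/2)^2\le\|\hat\Sigma-\Sigma^*\|_F^2/k=O_p(\gamma^2).$$
So all but $O_p(1)$ of the last $k$ estimates lie in $(0,\gamma)$, where $\rho_n'=\gamma$. The gradient (2.1) must then have norm at least $\gamma\sqrt{k/2}$ with probability tending to one. But $\hat\Sigma^{-1}\hat\Lambda=\hat\Psi^{-1}\hat\Lambda/(1+\hat\Lambda^\top\hat\Psi^{-1}\hat\Lambda)$ has norm $O_p(p^{-1/2})$, and $\|\hat\Sigma-S\|=O_p(\sqrt p\,\gamma)$. The gradient is therefore $O_p(\gamma)$, a contradiction.

## 5 Discussion and conclusion

Sparsistency in this model follows from the fact that the estimator fits the sample covariance almost as well as the truth does. No lower bound on the Hessian is needed. This matters for the Gaussian loss, whose curvature in $\Sigma$ degenerates as the leading eigenvalues grow.

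Like the result of PT, ours concerns a local minimizer and requires at least $p_n^2=o(n)$. Larger dimensions would call for a finer measure of the noise than $\|S-\Sigma^*\|_F$.

## Appendix A Preliminary results

**Lemma A.1.** *Under Assumptions 1 and 2, $\mathbb E\|S-\Sigma^*\|_F^2\le Cp^2/n$.*

*Proof.* Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) states that
$$|\mathrm{Cov}(U,V)|\le8\alpha^{1/2}(\mathbb EU^4\,\mathbb EV^4)^{1/4}$$
when $U$ and $V$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$. The products $X_{t,i}X_{t,j}$ have mean $\Sigma^*_{ij}$ and bounded fourth moments. Hence $\mathrm{Var}(S_{ij})\le Cn^{-1}\{1+\sum_h\alpha(h)^{1/2}\}\le C/n$. Sum over $i$ and $j$. ∎

The next lemma is a dimension-free Lipschitz form of Kano's strong identifiability. Formula (A.1) goes back to Anderson and Rubin (1956), and Ihara and Kano (1986) used it as an estimator.

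**Lemma A.2.** *Under Assumptions 2–4, there are constants $c,C$ such that every $\theta\in\Theta_n$ with $\|\Sigma-\Sigma^*\|_\infty\le c$ satisfies $\|\theta-\theta^*\|_\infty\le C\|\Sigma-\Sigma^*\|_\infty$.*

*Proof.* Fix $j$ and take $I,J$ from Assumption 3. Since $I$, $J$ and $\{j\}$ are disjoint, $\Sigma_{IJ}=\Lambda_I\Lambda_J^\top$, $\Sigma_{Ij}=\Lambda_I\lambda_j$ and $\Sigma_{jJ}=\lambda_j^\top\Lambda_J^\top$. Whenever $\Sigma_{IJ}$ is invertible, it follows that
$$\sigma_j^2=\Sigma_{jj}-\Sigma_{jJ}\Sigma_{IJ}^{-1}\Sigma_{Ij}. \tag{A.1}$$
Writing $\mathrm{chol}$ for the lower Cholesky factor, we also have
$$\Lambda_T=\mathrm{chol}\big((\Sigma-\Psi)_{TT}\big),\qquad\lambda_j=\Lambda_T^{-1}(\Sigma-\Psi)_{Tj}. \tag{A.2}$$

At $\theta^*$, all entries in these formulas are bounded, and the three $m\times m$ matrices being inverted or factored have determinants bounded away from zero. These matrices therefore lie in compact subsets, independent of $n$ and $j$, of the invertible or the positive definite matrices. Inversion and $\mathrm{chol}$ are smooth, hence defined and Lipschitz on fixed neighborhoods of those compact sets. Applying the three formulas in turn bounds the errors in $\Psi$, in $\Lambda_T$ and in each $\lambda_j$ by $C\|\Sigma-\Sigma^*\|_\infty$. ∎

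## Appendix B Proofs

### B.1 Proof of Theorem 3.1

Let $\mathcal B=\{\theta:\|\theta-\theta^*\|_\infty\le r_n\}$, with no triangular restriction. For large $n$, the quantities $\|\lambda_j\|$, $\Sigma_{jj}$, $\|\Psi^{-1}\|$ and $\|\Sigma^{-1}\|$ are at most $C$ on $\mathcal B$, and $\Lambda_T$ has a positive diagonal there. In particular $\mathcal B\cap\Theta_n$ is compact. Let $\hat\theta_n$ minimize $Q_n$ on this set, and define $\eta\ge0$ by
$$\eta^2=\kappa^4\|S-\Sigma^*\|_F^2+\pi_n.$$
By Lemma A.1, $\eta=O_p(\beta_n)=o_p(r_n)$. We may therefore work on the event that $\eta$ is below a small fixed constant. On this event $S$ is positive definite.

***The comparison.*** Let $x_1,\dots,x_p$ be the eigenvalues of the residual $R(\theta)$, and put $D(\theta)=\sum_if(x_i)$, where
$$\begin{aligned}
R(\theta)&=\Sigma^{-1/2}(S-\Sigma)\Sigma^{-1/2},& f(x)&=x-\log(1+x)&&\text{(Gaussian)},\\
R(\theta)&=S-\Sigma,& f(x)&=x^2&&\text{(least squares)}.
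\end{aligned}$$
Then $L_n-D$ does not depend on $\theta$. For both losses, $f(x)\ge\min(x^2,1)/4$ on the domain of $f$, and $f(x)\le x^2$ for $|x|\le1/2$. In the Gaussian case this follows by integrating $f'(x)=x/(1+x)$.

Since $\|R(\theta^*)\|_F\le\kappa^2\|S-\Sigma^*\|_F\le\eta<1/2$, we have $D(\theta^*)+\pi_n\le\eta^2$. By the definition of $\pi_n$, every $\theta\in\mathcal B$ with $Q_n(\theta)\le Q_n(\theta^*)$ thus satisfies
$$D(\theta)+\sum_{(j,k)\notin\mathcal S}\rho_n(|\lambda_{jk}|)\le\eta^2. \tag{B.1}$$
For such $\theta$, the lower bound on $f$ forces all $|x_i|<1$, and then
$$\|R(\theta)\|_F\le2\eta. \tag{B.2}$$
As $\|\Sigma^{-1}\|\le C$ and $\|S-\Sigma^*\|_F\le\eta$, the triangle inequality gives, for both losses,
$$\Sigma-\Sigma^*=\Sigma^{1/2}M\Sigma^{1/2}\quad\text{with}\quad\|M\|_F\le C\eta. \tag{B.3}$$
Since $\eta$ is small, $\|M\|\le1/2$, and so
$$\Lambda\Lambda^\top\preceq\Sigma\preceq2\Sigma^*. \tag{B.4}$$
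All four relations hold at $\hat\theta_n$, because $\theta^*\in\mathcal B\cap\Theta_n$.

***Consistency of $\hat\theta_n$.*** By (B.3),
$$|(\hat\Sigma-\Sigma^*)_{ij}|\le(\hat\Sigma_{ii}\hat\Sigma_{jj})^{1/2}\|M\|\le C\eta.$$
Lemma A.2 gives $\|\hat\theta_n-\theta^*\|_\infty\le C\eta$, which is (i). With probability tending to one, $C\eta<r_n$. Then $\hat\theta_n$ is interior to $\mathcal B$, and so is a local minimizer on $\Theta_n$.

***Sparsity property.*** Let $\theta$ be any minimizer of $Q_n$ on the whole of $\mathcal B$, so that (B.1)–(B.4) apply. By (B.4), $\|\Sigma^{-1/2}\Lambda\|\le1$ and $\|\Lambda\|^2\le2\|\Sigma^*\|\le Cs_n$. Together with (2.1) and (B.2), these bounds give $\|\nabla_\Lambda L_n(\theta)\|\le C\omega_n\eta$.

Suppose that $x=|\lambda_{jk}|>0$ for some $(j,k)\notin\mathcal S$. Moving this entry towards zero keeps $\theta$ in $\mathcal B$ and cannot decrease $Q_n$. Hence $\rho_n'(x)\le C\omega_n\eta$. Moreover $\rho_n(x)\le\eta^2$ by (B.1). By (2.2),
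$$c_q\le q(x/\gamma_n)+q'(x/\gamma_n)\le\frac{\eta^2}{\gamma_n^2}+\frac{C\omega_n\eta}{\gamma_n}.$$
The right-hand side does not depend on $\theta$ or $(j,k)$, and it is $o_p(1)$.

So, with probability tending to one, every minimizer on $\mathcal B$ has zero loadings outside $\mathcal S$, and therefore belongs to $\Theta_n$. The minima of $Q_n$ on $\mathcal B$ and on $\mathcal B\cap\Theta_n$ then coincide, and $\hat\theta_n$ is itself a minimizer on $\mathcal B$. This proves (ii).

***Consistency of the GLS estimator.*** Put $\Delta=\hat\Sigma-\Sigma^*$, $E=\hat\Psi-\Psi^*$ and $G=\hat\Lambda^\top\hat\Psi^{-1}\hat\Lambda$. We bound the two terms of
$$\hat F_t-F_t=G^{-1}\hat\Lambda^\top\hat\Psi^{-1}(\Lambda^*-\hat\Lambda)F_t+G^{-1}\hat\Lambda^\top\hat\Psi^{-1}\epsilon_t. \tag{B.5}$$

By (B.4), $\|\hat\Lambda\|^2\le\|\hat\Sigma\|\le Cp^\nu$. By (B.3), each column of $\Delta$ then has norm at most $C\eta p^{\nu/2}$. The identity
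$$(\hat\Lambda-\Lambda^*)\Lambda_T^{*\top}=(\Delta-E)_{\cdot T}-\hat\Lambda(\hat\Lambda_T-\Lambda_T^*)^\top$$
and the bound $\|\hat\theta_n-\theta^*\|_\infty\le C\eta$ give $\|\hat\Lambda-\Lambda^*\|\le C\eta p^{\nu/2}$. Hence the smallest singular value of $\hat\Lambda$ is at least $cp^{\nu/2}$, and $\|G^{-1}\|\le Cp^{-\nu}$. The first term of (B.5) is therefore $O_p(\beta_n)$.

For the second term we need $\|E\|_F\le C\eta$. Let $\Pi$ be the orthogonal projection onto the complement of the span of the columns of $\hat\Lambda$ and $\Lambda^*$. Then $\Pi E\Pi=\Pi\Delta\Pi$ and $\|\Pi\hat\Sigma^{1/2}\|^2=\|\Pi\hat\Psi\Pi\|\le C$. Since $I_p-\Pi$ has rank at most $2m$, (B.3) yields
$$\|E\|_F\le\|\Pi\Delta\Pi\|_F+2\sqrt{2m}\,\|E\|\le C\eta.$$

Now put $v=\Psi^{*-1}\epsilon_t$, so that $\hat\Psi^{-1}\epsilon_t=v-\hat\Psi^{-1}Ev$. By the boundedness of the rows of $\hat\Lambda$, (B.4) and the Cauchy–Schwarz inequality,
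$$\|\hat\Lambda^\top\hat\Psi^{-1}\epsilon_t\|\le\|\hat\Lambda^\top v\|+C\sum_j|E_{jj}v_j|\le(2v^\top\Sigma^*v)^{1/2}+C\eta\|v\|.$$
This is $O_p(\sqrt p)$, because $\mathbb E[v^\top\Sigma^*v]=\mathrm{tr}(\Psi^{*-1}\Sigma^*)\le Cp$ and $\mathbb E\|v\|^2\le Cp$. The second term of (B.5) is thus $O_p(p^{1/2-\nu})$, which proves (iii). ∎

### B.2 Proof of Corollary 3.2

On the open interval where $\rho_n$ is strictly concave, $|\rho_n''|$ is a positive constant independent of $n$. Since $B_n\to0$, no $|\lambda^*_{jk}|$ lies in that interval for large $n$. Hence $A_n\in\{0,\gamma_n\}$, with $A_n=0$ for the MCP. Also $p_n/\sqrt n\le u_n$, because Assumption 3 forces $p_n\ge3$ and $s_n\ge1$.

For $n\notin\mathcal N$, take $r_n=\sqrt{u_n}$. Either $A_n=\gamma_n$ or $\gamma_n\le p_n\sqrt{\log(p_n)/n}$. Since $s_n\le mp_n$, both cases give $\pi_n\le as_n\gamma_n^2\le am\,u_n^2$.

For $n\in\mathcal N$, take $r_n=\min\{\sqrt{u_n},\,d_n-a\gamma_n\}$. Then $\pi_n=0$ and $\beta_n=p_n/\sqrt n$.

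With these choices $r_n\to0$, $\beta_n=O(u_n)$ and, by (3.1), $\beta_n=o(r_n)$. Theorem 3.1 gives (i) and (iii). Under the conditions of (ii), all large $n$ belong to $\mathcal N$, so $\omega_n\beta_n\le p_n\sqrt{s_n/n}=o(\gamma_n)$, and Theorem 3.1(ii) applies. ∎
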